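# When Is the Pseudo-Bayes Estimator Bayes?

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The pseudo-Bayes density estimator of Walker and Hjort is the posterior mean computed from the square root of the likelihood. For a Pólya-tree prior it coincides with the true Bayes estimator under a second prior. We show that, among priors with large support which satisfy moment conditions, this happens only for Pólya-trees. The sample space is general and no partitions are specified in advance. For non-degenerate priors on $[0,1]$ whose log-densities have a Lipschitz constant with an exponential moment, even a sample size dependent prior cannot reproduce the estimator at all large sample sizes.

KEYWORDS: Bayes nonparametrics, characterisation, exchangeability, fractional posterior, Pólya-tree.

## 1. Introduction

Raising the likelihood to a power has become a standard device in Bayesian nonparametrics. Walker and Hjort (2001), from now on WH, proved that the square root gives Hellinger consistency whenever the prior charges every Kullback–Leibler neighbourhood of the true density. The true posterior needs more (Barron, Schervish and Wasserman, 1999). Rates for general powers are given by Zhang (2006) and Bhattacharya, Pati and Yang (2019).

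The apparent price is that the procedure is no longer Bayesian. WH noticed, in their Section 3.1, that for Pólya-trees the estimator escapes this price: it is the true predictive density of the tree with doubled parameters. This raises the question studied here. For which priors is the pseudo-Bayes estimator the Bayes estimator under some other prior?

We know only of approximate comparisons. McLatchie et al. (2024) show that, under posterior concentration, the power has a vanishing effect on prediction. Marek, Paige and Izmailov (2024) look for priors which imitate a change of power in neural networks. The closest exact results are the predictive characterisations of the Dirichlet distribution (Zabell, 1982) and of Pólya-trees and neutral to the right priors (Walker and Muliere, 1997, 1999). These postulate that predictions depend on the counts in prescribed sets, so the partitions are part of the hypothesis.

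We show that, under support and moment conditions, the property observed by WH characterises Pólya-trees. The hypothesis mentions no sets, and the main task is to find them.

Let $(\mathcal X,\lambda)$ be a standard Borel probability space. The prior $\Pi$ is the law of a jointly measurable random density $f$ with respect to $\lambda$, with distribution $F$, and $\mathrm E$ denotes prior expectation. For data $x^n=(x_1,\dots,x_n)$ put
$$f^n_\alpha(x)=\frac{\mathrm E\{f(x)\prod_{i=1}^n f(x_i)^\alpha\}}{\mathrm E\prod_{i=1}^n f(x_i)^\alpha}.$$
The estimator of WH is $f^n=f^n_{1/2}$. We call $\{f_\alpha^n\}$ *Bayes* if some prior on the distributions on $\mathcal X$ has predictive density $f^n_\alpha$ for every $n\ge0$ and almost all data. By de Finetti's theorem, this means that the densities
$$q_n(x^n)=\prod_{i=1}^n f_\alpha^{i-1}(x_i)$$
are symmetric almost everywhere.

Section 2 proves the characterisation. Section 3 looks at particular priors and at sample size dependence.

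## 2. A characterisation of Pólya-trees

**2.1 The result.** A *split* $\mathcal B$ consists of disjoint cells $B_0,\dots,B_r$ of positive measure, with $r\ge1$ and union $B$. A *tree* is a finite or countable family of splits such that, for any two, either the unions are disjoint or one union lies in a single cell of the other split.

Let $g$ be a positive density with distribution $G$. Attach to each split positive numbers $a_i$ proportional to $G(B_i)$, with sum $a$, and an independent Dirichlet$(a_0,\dots,a_r)$ vector $(Y_0,\dots,Y_r)$. We require that
$$v(x)=\sum_{\mathcal B}\sum_i 1_{B_i}(x)\,(1/a_i-1/a)\quad\text{is bounded}.\tag{1}$$
A *Pólya-tree* is the law of
$$f(x)=g(x)\prod_{\mathcal B}\prod_i (aY_i/a_i)^{1_{B_i}(x)}.$$
For dyadic trees, (1) is the condition of Kraft (1964).

The partial products are densities, as one sees by integrating out a minimal split first, and at each $x$ they form a martingale. Since
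$$\mathrm E(aY_i/a_i)^k=\prod_{j<k}\frac{1+j/a_i}{1+j/a},$$
their $k$th moments are at most $g(x)^k\exp\{k^2v(x)\}$. Hence they converge in every $L^k$, and $f$ is a density. Conjugacy for the partial products gives, with $\mu=\alpha\sum_j\delta_{x_j}$,
$$f^n_\alpha(x)=g(x)\prod_{\mathcal B}\prod_i\left\{\frac{1+\mu(B_i)/a_i}{1+\mu(B)/a}\right\}^{1_{B_i}(x)}.\tag{2}$$

We use three conditions on a general prior.

(S) For every finite partition of $\mathcal X$ into sets of positive measure, the support of the vector of $F$-probabilities has non-empty interior in the simplex.

(M) There is a $\gamma>0$ such that $\sup_x\mathrm E f(x)^u<\infty$ for every $u\ge-\gamma$.

(T) For each $x$ there is a $c>0$ such that $\mathrm E\exp\{cf(x)\}<\infty$.

Condition (S) holds whenever the Kullback–Leibler condition of WH holds on an $L^1$-dense set of densities.

**Theorem 1.** *Under (S) and (M) the following are equivalent:*

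*(a) $\Pi$ is a Pólya-tree;*

*(b) $\{f^n_\alpha\}$ is Bayes for every $\alpha\in(0,1)$;*

*(c) $\{f^n_\alpha\}$ is Bayes for infinitely many $\alpha\in(0,1)$.*

*If (T) also holds, they are equivalent to*

*(d) $\{f^n\}$ is Bayes.*

The idea is as follows. The estimator makes sense when the data are replaced by a measure. If it is Bayes, we show that it is unchanged by adding any amount $t$ of fictitious data distributed as the estimate itself. Continued to negative $t$, its derivatives have poles. For a Pólya-tree, a pole occurs where the Dirichlet parameters of a split have been used up. In general we recover a split from each pole.

**2.2 Weighted data.** Assume (M). In the space of finite signed measures, with the total variation norm, let $\mathcal U$ be the open convex set $\{\mu:\|\mu^-\|<\gamma/4\}$. Define
$$\psi(\mu)=\log \mathrm E\exp\Big(\int\log f\,\mathrm d\mu\Big),\qquad Q_\mu(\mathrm df)\propto\exp\Big(\int\log f\,\mathrm d\mu\Big)\Pi(\mathrm df).$$
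The mean of $f$ under $Q_\mu$ is the density
$$m_\mu(x)=\exp\{\psi(\mu+\delta_x)-\psi(\mu)\},$$
whose distribution we denote by $P_\mu$. It equals $f^n_\alpha$ when $\mu=\alpha\sum\delta_{x_i}$. Write $D_\nu$ for differentiation with respect to $\mu$ in the direction $\nu$, and $D_x$ when $\nu=\delta_x$. For $k\ge2$ put
$$K_k(x_1,\dots,x_k;\mu)=D_{x_2}\cdots D_{x_k}\log m_\mu(x_1).$$

Hölder's inequality with exponents $4,4,2$, followed by Jensen's inequality, bounds
$$\mathrm E\exp\Big(\int\log f\,\mathrm d\mu^+-\int\log f\,\mathrm d\mu^-+\int|\log f|\,\mathrm d|\nu|\Big)$$
uniformly for $\|\nu\|\le\gamma/2$ and $\mu$ in bounded subsets of $\mathcal U$. Also $\psi(\mu)\ge-C\|\mu\|$. So $\psi$ is analytic on $\mathcal U$, and $\log m_\mu$ and the $K_k$ are bounded functions depending analytically on $\mu$ in the supremum norm.

Derivatives of $\psi$ are joint cumulants under $Q_\mu$. By Fubini's theorem, $D_\nu$ therefore acts on $\psi$ and its derivatives as $\int D_x\,\nu(\mathrm dx)$. This gives an *extension principle*: a linear identity among translates of $\psi$ and its derivatives holds on $\mathcal U$ as soon as it holds for all finitely supported $\mu\ge\mu_*$, where $\mu_*\ge0$ is fixed and finitely supported. Indeed, all Taylor coefficients at $\mu_*$ then vanish.

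Give $\mathcal X$ the pseudo-metric $\mathrm E|\log f(x)-\log f(y)|$, which is separable by joint measurability. After deleting a null set, every non-empty open set has positive measure. By uniform integrability, $m_\mu$ and the $K_k$ are continuous in their arguments, and $f_\alpha^n$ is continuous in the data. Identities between these functions which hold almost everywhere thus hold everywhere. Let $C_b$ denote the bounded continuous functions.

Symmetry of $q_{n+2}$ in its last two arguments (compare Fortini, Ladelli and Regazzini, 2000) now says that
$$\frac{m_{\mu+\alpha\delta_x}(y)}{m_\mu(y)}=\frac{m_{\mu+\alpha\delta_y}(x)}{m_\mu(x)}\tag{3}$$
for all $x,y$ and all $\mu=\alpha\sum_{i\le n}\delta_{x_i}$, with repetitions allowed. The first lemma lets us leave this lattice when $\alpha=\frac12$.

**Lemma 1.** *Assume (M) and (T). For $i=1,\dots,8$ let $\mu_i(u)=\sigma_i+\frac12\sum_{j=1}^p u_j\nu_{ij}$, where $\sigma_i\ge0$ is finitely supported and each $\nu_{ij}$ is zero or a unit point mass. If*
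$$\sum_{i\le4}\psi\{\mu_i(u)\}=\sum_{i>4}\psi\{\mu_i(u)\}$$
*for all $u\in\{0,1,\dots\}^p$, then the same holds for all $u\in[0,\infty)^p$.*

*Proof.* We extend one coordinate at a time, holding the others fixed. With four independent copies $f_i$ of $f$, the exponentiated identity reads $\mathrm E(WZ^k)=\mathrm E(W'Z'^k)$ for $k=0,1,\dots$. Here $W,W'$ are positive and square integrable, and $Z,Z'$ are products of at most four factors $f_i(z_i)^{1/2}$. Since $\sqrt Z\le1+\sum f_i(z_i)$, we have $\mathrm E(We^{c\sqrt Z})<\infty$ for some $c>0$.

Hardy's criterion (see Stoyanov and Lin, 2013) states that a finite measure on $[0,\infty)$ which integrates $e^{c\sqrt z}$ is determined by its moments among measures on $[0,\infty)$. So the law of $Z$ weighted by $W$ equals that of $Z'$ weighted by $W'$, and $k$ may be any non-negative real number. ∎

Call a function of $(x_1,\dots,x_k)$ *set-determined* if it depends only on the set $\{x_1,\dots,x_k\}$. For the rest of this subsection and the next, assume (M) and either (c), or (d) together with (T).

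**Lemma 2.** *Every $K_k(\cdot\,;\mu)$, $\mu\in\mathcal U$, is set-determined.*

*Proof.* It suffices to show that, on $\mathcal U$,
$$K_2(x,y)=K_2(y,x),\qquad K_3(y,x,x)=K_3(x,y,y).\tag{4}$$
Differentiating the first identity makes every $K_k$ symmetric. Differentiating the second allows a repeated argument to be replaced by any other argument already present.

Suppose (c) holds. With the data fixed, both sides of (3) are analytic in $\alpha$ near $[0,1]$, so (3) holds for every $\alpha\in(0,1)$ on the corresponding lattice. A finitely supported $\mu\ge0$ with rational masses lies on infinitely many of these lattices. By analyticity again, (3) holds for this $\mu$ and all $\alpha\in(0,1)$. Take logarithms and compare coefficients of $\alpha$ and $\alpha^2$ to get (4). Continuity and the extension principle give it on $\mathcal U$.

Suppose instead that (d) and (T) hold. Let $X,Y$ be the operators which translate $\mu$ by $\frac12\delta_x,\frac12\delta_y$. Then (3) becomes
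$$\{(X-1)(Y^2-1)-(Y-1)(X^2-1)\}\psi=(X-1)(Y-1)(Y-X)\psi=0$$
on the lattice. Multiplying by a polynomial in $X,Y$ gives
$$(X^i-1)(Y^j-1)(Y^l-X^l)\psi=0$$
for all non-negative integers $i,j,l$. Lemma 1 extends this to real $i,j,l\ge0$ and all finitely supported $\mu\ge0$. Dividing by $ijl$, passing to the limit at zero and using the extension principle, we obtain $(D_y-D_x)D_xD_y\psi=0$ on $\mathcal U$. Hence
$$K_2(x,y)=\int_0^1D_xD_y\psi(\mu+u\delta_x)\,\mathrm du=\int_0^1D_xD_y\psi(\mu+u\delta_y)\,\mathrm du=K_2(y,x),$$
and $(D_y-D_x)K_2(x,y)=0$. This proves (4). ∎

Write $P=P_\mu$ and $Ph=\int h\,\mathrm dP$, and define
$$\mathcal K_\mu h(x)=\int K_2(x,y;\mu)h(y)\,P(\mathrm dy).$$
This is a self-adjoint Hilbert–Schmidt operator on $L^2(P)$ with range in $C_b$. We always take the continuous versions of its eigenfunctions for non-zero eigenvalues.

**Lemma 3.** *We have $\mathcal K_\mu1=0$ and $m_{\mu+tP_\mu}=m_\mu$ for all $t\ge0$. The kernel $H_2(x,y)=K_2(x,y;\mu+tP_\mu)$ satisfies*
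$$(I+t\mathcal K_\mu)H_2(x,\cdot)=K_2(x,\cdot\,;\mu),\tag{5}$$
*and $\mathcal K_\mu$ has no negative eigenvalue.*

*Proof.* Applying $D_y$ to $\int m_\mu\,\mathrm d\lambda=1$ and using the symmetry of $K_2$ gives $\mathcal K_\mu1=0$, that is, $D_P\log m_\mu=0$. So $P_\mu$ is constant along solutions of $\dot\mu=P_\mu$, which are therefore straight lines. This gives $m_{\mu+tP_\mu}=m_\mu$ for small $t$, and by analyticity for all $t\ge0$. Applying $D_y$ to the logarithm of this identity gives (5).

If $e$ were an eigenfunction with eigenvalue $\kappa<0$, pairing (5) with $e$ at $t=-1/\kappa$ would give $\kappa e=0$. ∎

**2.3 Finding the splits.** Sets enter through the following algebraic fact.

**Lemma 4.** *Let $V$ be a finite-dimensional space of real functions on $\mathcal X$. For all large $k$, any set-determined function on $\mathcal X^k$ which belongs to $V$ in each variable is a linear combination of products $1_S(x_1)\cdots1_S(x_k)$ with $1_S\in V$.*

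*Proof.* Choose a finite set $J$ on which restriction is injective on $V$. Only finitely many members of $V$ are $\{0,1\}$-valued on $J$. By enlarging $J$ we may assume that all such members are indicators on $\mathcal X$.

Let $k>|J|$. By Möbius inversion, the function equals $\sum_{\emptyset\ne S\subset J}c_S\prod_j1_S(x_j)$ on $J^k$. Letting $x_1,\dots,x_{k-1}$ exhaust a non-empty $A\subset J$ shows that $\sum_{S\supset A}c_S1_S$ is the restriction of a member of $V$. By downward induction on $A$, so is each $c_S1_S$. Thus, when $c_S\ne0$, $1_S$ extends to an indicator in $V$. The representation then extends from $J^k$ to $\mathcal X^k$, one variable at a time. ∎

The operator $\mathcal K_\mu$ is unitarily equivalent to the operator on $L^2(\lambda)$ with kernel $m_\mu(x)^{1/2}K_2(x,y)m_\mu(y)^{1/2}$. Its eigenvalues $\kappa_1\ge\kappa_2\ge\dots\ge0$ are therefore continuous in $\mu$. Call $\mu$ *generic* if it is on the boundary of none of the closed sets $\{\kappa_j=\kappa_{j+1}\}$. By Baire's theorem, generic points are dense in $\mathcal U$. Each positive eigenvalue at a generic point keeps its multiplicity nearby.

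For a space of functions $V$, write $V(P)=\{h\in V:Ph=0\}$.

**Lemma 5.** *Let $\kappa>0$ be an eigenvalue of multiplicity $r$ at a generic point $\mu_0$. There exist a space $V\subset C_b$ of dimension $r+1$, spanned by indicators, a linear functional $\beta$ on $V$, and a positive analytic function $\tau$ on $\mathcal U$ with $\tau(\mu_0)=1/\kappa$, such that:*

*(i) for every $\mu\in\mathcal U$, we have $\tau(\mu)P_\mu h=\beta(h)+\int h\,\mathrm d\mu$ on $V$, and $\mathcal K_\mu h=h/\tau(\mu)$ on $V(P_\mu)$;*

*(ii) for $\mu$ near $\mu_0$, the space $V(P_\mu)$ is a whole eigenspace, and the sum of the squares of an orthonormal basis of it belongs to $V$.*

*Proof. Step 1: continuation in $t$.* Equation (5) defines $H_2$, analytically in $(\mu,t)$, for all complex $t$ such that $I+t\mathcal K_\mu$ is invertible. Let $\partial_x$ denote differentiation in $\mu$, at fixed $t$, in the direction $\delta_x-tH_2(x,\cdot)P$. Define recursively
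$$H_{k+1}(x_1,\dots,x_k,x)=\partial_xH_k(x_1,\dots,x_k).$$
By (5), $\partial_x\log m_\mu=H_2(x,\cdot)$, so $\partial_x(\mu+tP_\mu)=\delta_x$. The chain rule gives $H_k=K_k(\cdot\,;\mu+tP_\mu)$ for $t\ge0$. By Lemma 2 and analytic continuation in $t$, each $H_k$ is set-determined wherever it is defined.

*Step 2: the pole.* For $\mu$ near $\mu_0$, write the eigenvalue as $1/\tau(\mu)$ and let $\mathcal E$ be its eigenspace, with orthonormal basis $e_1,\dots,e_r$. Members of $\mathcal E$ have $P$-mean zero, as $\mathcal K_\mu1=0$. Put
$$s=t+\tau(\mu),\qquad\Xi_2(x,y)=\sum_je_j(x)e_j(y).$$
By (5), $H_2$ has a simple pole at $s=0$ with residue $\Xi_2$. Contour integration of $H_2$ and $tH_2$ shows that $\Xi_2$ and $\tau$ are analytic in $\mu$, and hence $sH_2$ is jointly analytic across $s=0$.

It follows that $s\partial_x$ extends analytically to $s=0$. There it is differentiation in the direction $\tau\Xi_2(x,\cdot)P$, which we denote by $\nabla_x$. For any analytic scalar function $A$ which is real for real $t$,
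$$x\mapsto\nabla_xA\quad\text{belongs to }\mathcal E.\tag{6}$$

The first-order perturbation formula for a symmetric operator gives $D_\nu\tau=\int\zeta\,\mathrm d\nu$, where $\zeta\in C_b$ is
$$\zeta(x)=-\tau^2\iint K_3(y,z,x)e_1(y)e_1(z)P(\mathrm dy)P(\mathrm dz)-\tau\int K_2(y,x)e_1(y)^2P(\mathrm dy).$$
By (5), $\tau(\mu+uP)=\tau(\mu)+u$ for small $u\ge0$, so $P\zeta=1$. Also by (5),
$$\partial_xs=\{(I+t\mathcal K_\mu)^{-1}\zeta\}(x),\tag{7}$$
and this function of $x$ has $P$-mean one.

*Step 3: (7) has no pole at $s=0$.* Its residue is $\eta(x)=\nabla_xs$, which is $\tau$ times the projection of $\zeta$ on $\mathcal E$. As $s\to0$,
$$s^3H_3(y,z,x)\to-\Xi_2(y,z)\eta(x),$$
so this limit is set-determined. Suppose $\eta\neq0$. Symmetry forces $\Xi_2(y,z)=c\,\eta(y)\eta(z)$ with $c\ne0$. Comparing the arguments $(x,x,y)$ and $(x,y,y)$ then gives $\eta(x)\eta(y)\{\eta(x)-\eta(y)\}=0$. So the continuous function $\eta$ takes just one non-zero value, which contradicts $P\eta=0$.

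Hence $\eta=0$ for all $\mu$ near $\mu_0$, and $\partial_xs$ is analytic across $s=0$. Let $\omega(x)$ be its value there. By (7) and Cauchy's formula, $\omega\in C_b$ depends continuously on $\mu$, and $P\omega=1$.

*Step 4: the indicators.* The functions $A_k=s^{k-1}H_k$ satisfy
$$A_{k+1}(\cdot,x)=(1-k)A_k\,\partial_xs+s\,\partial_xA_k.$$
By induction they are analytic across $s=0$. Their values $\Xi_k$ there are set-determined, and
$$\Xi_{k+1}(\cdot,x)=(1-k)\,\Xi_k\,\omega(x)+\nabla_xA_k.$$
By (6), $\Xi_{k+1}$ belongs to $V_\mu=\mathcal E\oplus\mathbb R\omega$ in its last variable, and hence by symmetry in each variable. Moreover $\int\Xi_{k+1}(\cdot,x)P(\mathrm dx)=(1-k)\Xi_k$.

The space $V_\mu$ does not depend on $k$. Apply Lemma 4 for a large $k$ and integrate out all but two variables to get
$$\Xi_2(x,y)=\sum_{S:\,1_S\in V_\mu}c_S\,1_S(x)1_S(y).$$
Thus $x\mapsto\Xi_2(x,x)$ belongs to $V_\mu$. The indicators in $V_\mu$ span a space containing $\mathcal E$ and a function of positive mean, so they span $V_\mu$.

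Put $V=V_{\mu_0}$. Indicators outside $V$ are bounded away from $V$ in the supremum norm. Indeed, only finitely many are measurable for the finite partition generated by $V$, and the others are at distance at least $\frac12$. Since $V_\mu$ has a basis continuous in $\mu$, its indicators lie in $V$ for $\mu$ near $\mu_0$. Hence $V_\mu=V$ and $\mathcal E=V(P_\mu)$, proving (ii).

*Step 5: linearity.* Let $\beta_\mu$ be the restriction of $\tau(\mu)P_\mu-\mu$ to $V$. Fix $\mu$ near $\mu_0$ and a non-zero $h\in\mathcal E$. At this $\mu$,
$$D_\nu(P_\mu h)=\int\mathcal K_\mu h\,\mathrm d\nu=\tau^{-1}\int h\,\mathrm d\nu,$$
so $D_\nu\beta_\mu$ vanishes on $\mathcal E$. It therefore equals $\theta_\mu(\nu)P_\mu$ on $V$, for a scalar $\theta_\mu(\nu)$ smooth in $\mu$. Symmetry of the second derivative of $\beta_\mu(h)$ gives
$$\theta_\mu(\nu)\int h\,\mathrm d\nu'=\theta_\mu(\nu')\int h\,\mathrm d\nu.$$
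Take $\nu'=hP$. Then $D_{\nu'}\tau=0$ by Step 3, and $D_{\nu'}P_\mu=\nu'/\tau$, so $\theta_\mu(\nu')=0$. Hence $\theta_\mu=0$, and $\beta_\mu$ is a constant $\beta$ near $\mu_0$.

Choose a non-zero $1_S\in V$ and extend $\tau$ to $\mathcal U$ by $\tau(\mu)=\{\beta(1_S)+\mu(S)\}/P_\mu(S)$. The first identity in (i) holds on $\mathcal U$ by analyticity. Applying $D_x$ to it gives $\tau\mathcal K_\mu h=h$ on $V(P_\mu)$. So $\tau$ never vanishes, and is positive. ∎

**Lemma 6.** *Assume also (S). Each space $V$ in Lemma 5 is spanned by the indicators of the cells of a split. The splits belonging to the distinct positive eigenvalues at $\mu_0$ form a tree.*

*Proof.* Consider a polynomial in the probabilities of a finite partition into non-empty open sets. If it vanishes at $P_\mu$ for $\mu$ near $\mu_0$, it does so for all $\mu\in\mathcal U$. This includes $\mu=\sum_{i\le n}\delta_{x_i}$, for which $P_\mu$ is the true predictive distribution. Draw $F$ from $\Pi$ and the data from $F$. By martingale convergence, the polynomial vanishes almost surely at $F$. By (S), it vanishes on the whole simplex.

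The last assertion of Lemma 5(ii) is a system of rational equations in the probabilities of the partition generated by $V$. It therefore holds for every $P$ under which the $L^2(P)$ inner product is non-degenerate on $V$. Choose points $z_0,\dots,z_r$ and a basis $h_0,\dots,h_r$ of $V$ with $h_i(z_j)=1\{i=j\}$. Taking $P=\sum p_i\delta_{z_i}$, we find that
$$\sum_ih_i^2/p_i-\Big(\sum_ih_i\Big)^2\in V$$
for every positive probability vector $p$. The functions $1,1/p_0,\dots,1/p_r$ are linearly independent, so each $h_i^2$ and $(\sum h_i)^2$ lie in $V$. Evaluation at the $z_j$ gives $h_i^2=h_i$ and $(\sum h_i)^2=\sum h_i$. The $h_i$ are thus indicators of disjoint sets.

Let $\mathcal B$ and $\mathcal C$ belong to different eigenvalues, and put
$$N_{ik}=\frac{P(B_i\cap C_k)}{P(B_i)P(C_k)}.$$
Orthogonality of the eigenspaces says that
$$N_{ik}-N_{jk}-N_{il}+N_{jl}=0.\tag{8}$$
By the first paragraph and homogeneity, (8) holds for arbitrary positive weights on the atoms of the partition generated by the two splits.

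Suppose $B_i\cap C_k\ne\emptyset$, and let its weight $w$ tend to infinity. For $j\ne i$ and $l\ne k$, the terms of order $1$ and $1/w$ in (8) give
$$B_j\cap C_l=\emptyset,\qquad P(C_k\mid B_j)+P(B_i\mid C_l)=1.$$
These conditional probabilities depend on disjoint sets of weights. Each is therefore constant, and so is $0$ or $1$. Interchanging $\mathcal B$ and $\mathcal C$ if necessary, we get $B_j\subset C_k$ for all $j\ne i$ and $B_i\cap C_l=\emptyset$ for all $l\ne k$. Now (8) reads $N_{ik}=1/P(C_k)$, so $B_i\subset C_k$ as well. ∎

**2.4 Proof of Theorem 1.** Formula (2) is unchanged when $\mu$ and all the $a_i$ are divided by $\alpha$. So for a Pólya-tree, $f^n_\alpha$ is the true predictive density of the tree with parameters $a_i/\alpha$. Hence (a) implies (b), which implies (c) and (d).

Conversely, assume (c), or (d) and (T). Lemma 6 gives a tree at each generic point. Write $V_{\mathcal B}$, $r_{\mathcal B}$ and $\tau_{\mathcal B}$ for the objects attached to a split.

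The tree does not depend on the generic point. Let $\mathcal B$ arise at $\mu_0$, and let $\mu_1$ be generic. By Lemma 5, $V_{\mathcal B}(P_{\mu_1})\subset V_{\mathcal C}(P_{\mu_1})$ for some $\mathcal C$ arising at $\mu_1$. Each cell of $\mathcal B$ is the set where some member of $V_{\mathcal B}(P_{\mu_1})$ is positive, so it is a union of cells of $\mathcal C$. Thus $V_{\mathcal B}\subset V_{\mathcal C}$. But $V_{\mathcal C}(P_{\mu_0})$ lies within one eigenspace at $\mu_0$, and $V_{\mathcal B}(P_{\mu_0})$ is a whole eigenspace. Hence $\mathcal B=\mathcal C$.

Put $g=m_0$ and $a_i=\beta(1_{B_i})=\tau_{\mathcal B}(0)G(B_i)>0$, so that
$$\tau_{\mathcal B}(\mu)=\frac{a_i+\mu(B_i)}{P_\mu(B_i)}=\frac{a+\mu(B)}{P_\mu(B)}.$$
Since the splits form a tree, the spaces $V_{\mathcal B}(P_\mu)$ are orthogonal for every $\mu$. Therefore
$$\sum_{\mathcal B}r_{\mathcal B}\,\tau_{\mathcal B}(\mu)^{-2}\le\iint K_2^2\,\mathrm dP_\mu\,\mathrm dP_\mu,\tag{9}$$
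with equality at generic points. As $a+\mu(B)>0$ throughout $\mathcal U$, we have $a\ge\gamma/4$. So for $\|\mu^-\|\le\gamma/8$,
$$\tau_{\mathcal B}(\mu)^{-1}\le2\sup_x\{m_\mu(x)/g(x)\}\,\tau_{\mathcal B}(0)^{-1}.$$
Dominated convergence now gives equality in (9) at every $\mu\ge0$. For such $\mu$, the spaces $V_{\mathcal B}(P_\mu)$ span the orthogonal complement of the null space of $\mathcal K_\mu$.

The function $D_\nu\log m_\mu$ lies in this complement, because its inner product with $h$ is $\int\mathcal K_\mu h\,\mathrm d\nu$ and $\mathcal K_\mu h$ is continuous. Its orthogonal expansion is
$$D_\nu\log m_\mu=\sum_{\mathcal B}\sum_i1_{B_i}\left\{\frac{\nu(B_i)}{a_i+\mu(B_i)}-\frac{\nu(B)}{a+\mu(B)}\right\}.$$
The partial sums are orthogonal projections, so they are bounded in $L^2(\lambda)$ uniformly along the segment from $0$ to $\mu$. Integrating along this segment shows that $m_\mu$ equals the right side of (2), with convergence of the logarithms in $L^2(\lambda)$.

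Finally, removing finitely many terms from the spectral expansion of $K_2(\cdot\,;0)$ leaves a continuous non-negative definite kernel, which is non-negative on the diagonal. Hence $v(x)\le K_2(x,x;0)$, and (1) holds. The Pólya-tree with these parameters therefore exists. By (2) with $\alpha=1$, it gives $x^n$ the same marginal law as $\Pi$ does, for every $n$. The two priors coincide by uniqueness in de Finetti's theorem. ∎

**Remark.** Under (S), (M) and (T), any prior other than a Pólya-tree gives a sequence $\{f^n\}$ which is inadmissible for cumulative Kullback–Leibler loss. By Theorem 1, $q_N$ is asymmetric for all large $N$. Let $\bar q_N$ be its average over permutations. If the data come from a positive density $f_0$ with $\int f_0\log f_0\,\mathrm d\lambda<\infty$, the total risk of $f^0,\dots,f^{N-1}$ is
$$N\int f_0\log f_0\,\mathrm d\lambda-\mathrm E_{f_0}\log q_N.$$
By strict concavity of the logarithm, the successive conditional densities of $\bar q_N$ have smaller total risk, for every such $f_0$.

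## 3. Illustrations

**3.1 Dyadic trees and finite sample spaces.** WH use the dyadic tree on $[0,1]$ with $\mathrm{be}(a_l,a_l)$ variables at level $l$ and $\sum a_l^{-1/2}<\infty$. It has Kullback–Leibler support at all bounded densities, so (S) holds. For fixed $u>-\min a_l$, level $l$ contributes a factor $1+O(1/a_l)$ to $\mathrm Ef(x)^u$, so (M) holds. Moreover
$$\mathrm Ef(x)^k\le\prod_{j<k}\prod_l\min\{2,e^{j/(2a_l)}\}.$$
This is at most $C^kk!$ when $a_l\ge c\,2^l$, and then (T) holds too.

When $\mathcal X$ is finite, (T) is automatic. Among priors having a bounded density on the simplex, $\{f^n\}$ is thus Bayes exactly for the Dirichlet-tree distributions of Dennis (1991).

Condition (S) cannot be dropped. Consider a $2\times2$ table with independent rows and columns, and independent beta priors on the two margins. Then $f^n$ is a product of two beta predictives, so it is Bayes. The support of this prior is a curved surface, whereas that of a Pólya-tree on a finite set is a full-dimensional piece of an affine subspace.

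**3.2 Continuous densities.** For continuous densities no support condition is needed. Let $\lambda$ be Lebesgue measure on $[0,1]$.

**Theorem 2.** *Assume (M) and (T), and let $x\mapsto f(x)$ be continuous in probability on $[0,1]$. Then $\{f^n\}$ is Bayes only if $\Pi$ is a point mass.*

*Proof.* No null set need be deleted in Section 2.2, and members of $C_b$ are continuous in the usual sense. Lemma 5 does not use (S), and a positive eigenvalue at a generic point would give a non-constant continuous indicator. So $K_2=0$ at generic points, and hence on $\mathcal U$. Then $m_{\delta_x}(x)=m_0(x)$, which says that $f(x)$ has variance zero. ∎

**3.3 Sample size dependent priors.** Say that $f^n$ is *Bayes at sample size $n$* if $f^n(x_{n+1})=p(x^{n+1})/p(x^n)$ almost everywhere, where $p$ denotes the marginal densities, assumed positive, under some prior which may depend on $n$.

**Theorem 3.** *Suppose $\log f$ has a Lipschitz constant $L$ on $[0,1]$ with $\mathrm Ee^{cL}<\infty$ for some $c>0$. If $f^n$ is Bayes at all large sample sizes $n$, then $\Pi$ is a point mass.*

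*Proof.* Since $e^{-L}\le f\le1+L$, conditions (M) and (T) hold. For large $n$ and $\mu=\frac12\sum_{i<n}\delta_{x_i}$, we have
$$m_{\mu+\delta_x/2}(y)=p(x^{n-1},x,y)/p(x^{n-1},x)$$
almost everywhere. The product of these quantities round a triangle $x,y,z$ is therefore the same in both directions, and by continuity this is so for all points. With $X,Y,Z$ the translations by $\frac12\delta_x,\frac12\delta_y,\frac12\delta_z$, this says
$$(X-Y)(Y-Z)(Z-X)\psi(\mu)=0.$$
Hence $(X^i-Y^i)(Y^j-Z^j)(Z^l-X^l)\psi(\mu)=0$ for all non-negative integers $i,j,l$. Apply Lemma 1 and the extension principle, with $\mu_*$ a large integer multiple of $\delta_0$, to get
$$(D_x-D_y)(D_y-D_z)(D_z-D_x)\psi=0\quad\text{on }\mathcal U.$$

The three factors commute and sum to zero, so the sum of their cubes is three times their product. Thus $\chi(x,y)=(D_x-D_y)^3\psi(\mu)$ satisfies $\chi(x,y)+\chi(y,z)=\chi(x,z)$. But $\chi(x,y)$ is the third cumulant of $\log f(x)-\log f(y)$ under $Q_\mu$, and so is $O(|x-y|^3)$. Subdividing the interval shows that $\chi=0$.

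Put $U(x)=\log f(x)-\log f(0)$. Under any $Q_\mu$, the joint cumulant generating function of finitely many $U(x)$ has zero third derivative in each variable near the origin, so it is a polynomial. By the theorem of Marcinkiewicz (1939), a polynomial cumulant generating function has degree at most two. So $U$ is a Gaussian process under every $Q_\mu$.

Fix $y$. The law $Q_{\delta_x}$ is $Q_{\delta_0}$ tilted by $e^{U(x)}$. Under it, $U(y)$ is therefore normal with a variance $\sigma^2$ not depending on $x$, and a continuous mean $b(x)$ satisfying $b(y)-b(0)=\sigma^2$. Now $\Pi=\int Q_{\delta_x}m_0(x)\,\mathrm dx$, and $U(y)$ is also normal under $\Pi$. Comparing moment generating functions shows that $b(x)$ is normally distributed when $x$ has density $m_0$. Being bounded, $b$ is constant, so $\sigma=0$. Every $U(y)$ is thus degenerate. ∎

**3.4 Exponential families and mixtures.** Let $f\propto\exp(\sum_j\theta_j\phi_j)$ on $[0,1]$, with independent centred normal coefficients having standard deviations $\sigma_j$. Suppose $\sum\sigma_j(\|\phi_j\|_\infty+\|\phi_j'\|_\infty)<\infty$, as in Barron et al. (1999). Then $L\le\sum|\theta_j|\,\|\phi_j'\|_\infty$ has exponential moments, and Theorem 3 applies.

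Section 3.2 of WH identifies the pseudo-posterior for such a prior with a true posterior under a sample size dependent prior whose covariance is halved. Theorem 3 shows that this cannot be exact. The two laws have the same mean parameter, but the covariance parameter of one is half that of the other.

Theorem 3 also covers mixtures of normal kernels truncated to $[0,1]$, with locations in $[0,1]$, any prior on the mixing distribution, and a gamma prior on $h^{-2}$, where $h$ is the bandwidth. Here $L\le h^{-2}$.

## 4. Discussion

For a Pólya-tree, taking the square root changes the estimator only by making the prior twice as confident. Within the class covered by Theorem 1, no change of prior has the effect of the square root in any other case. The route by which WH transfer consistency to a true predictive density is therefore particular to trees.

Three questions remain. Condition (T) is used only to interpolate moments in Lemma 1, and we do not know whether (d) implies (a) without it. We have not treated a single exponent other than $\frac12$, since the factorisation in Lemma 2 is special to that value. Finally, Lemma 5 holds without (S), but we have not classified the priors of small support which it allows.

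## References

BARRON, A., SCHERVISH, M.J. AND WASSERMAN, L. (1999). The consistency of posterior distributions in nonparametric problems. *Annals of Statistics* **27**, 536–561.

BHATTACHARYA, A., PATI, D. AND YANG, Y. (2019). Bayesian fractional posteriors. *Annals of Statistics* **47**, 39–66.

DENNIS, S.Y. (1991). On the hyper-Dirichlet type 1 and hyper-Liouville distributions. *Communications in Statistics, Theory and Methods* **20**, 4069–4081.

FORTINI, S., LADELLI, L. AND REGAZZINI, E. (2000). Exchangeability, predictive distributions and parametric models. *Sankhyā A* **62**, 86–109.

KRAFT, C.H. (1964). A class of distribution function processes which have derivatives. *Journal of Applied Probability* **1**, 385–388.

MARCINKIEWICZ, J. (1939). Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift* **44**, 612–618.

MAREK, M., PAIGE, B. AND IZMAILOV, P. (2024). Can a confident prior replace a cold posterior? arXiv:2403.01272.

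MCLATCHIE, Y., FONG, E., FRAZIER, D.T. AND KNOBLAUCH, J. (2024). Predictive performance of power posteriors. arXiv:2408.08806.

STOYANOV, J. AND LIN, G.D. (2013). Hardy's condition in the moment problem for probability distributions. *Theory of Probability and Its Applications* **57**, 699–708.

WALKER, S. AND HJORT, N.L. (2001). On Bayesian consistency. *Journal of the Royal Statistical Society Series B* **63**, 811–821.

WALKER, S. AND MULIERE, P. (1997). A characterisation of Pólya tree distributions. *Statistics and Probability Letters* **31**, 163–168.

WALKER, S. AND MULIERE, P. (1999). A characterization of a neutral to the right prior via an extension of Johnson's sufficientness postulate. *Annals of Statistics* **27**, 589–599.

ZABELL, S.L. (1982). W.E. Johnson's "sufficientness" postulate. *Annals of Statistics* **10**, 1090–1099.

ZHANG, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics* **34**, 2180–2210.
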